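# Integral tree emulators for undirected graphs with congestion 3

Claude

*Autonomous unpublished manuscript*

**Abstract**
We ask whether the demand sets that can be routed integrally in an undirected graph are described, approximately, by a single tree. Let $G$ be a connected graph with $m$ unit-capacity edges, parallel edges allowed. In randomized polynomial time we construct a tree $T$ that contains the nodes of $G$ and has positive integer capacities, with two properties. Every multiflow that is feasible in $G$ fits in $T$ with congestion $\log^{O(1)}m$. Conversely, every demand set that fits in $T$ can be routed in $G$ in its entirety, one path per demand, with congestion 3. This is an integral counterpart of Räcke's tree theorem. The constant 3 is best possible: with congestion 2 the polylogarithmic factor must become $m^{\Omega(1)}$, even in planar graphs of maximum degree 3.

**Keywords** Edge-disjoint paths · Congestion · Flow sparsifiers · Rooted clustering

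**Mathematics Subject Classification** 90C27 · 05C21 · 68W20

## 1 Introduction

We consider integral routing in a connected undirected graph $G=(V,E)$ with $m$ edges of unit capacity. Parallel edges are allowed, so for a graph with integer capacities $m$ is the total capacity. A *demand* is a pair of distinct nodes. A multiset of demands is *routable with congestion $\gamma$* if each demand can be given a path so that the number of paths on any edge is at most $\gamma$ times its capacity. When $\gamma=1$ we say *routable*.

The maximum edge-disjoint path problem (MEDP) asks for a largest routable subset of given demands. Its flow relaxation has a polynomial integrality gap, even in planar graphs [13]. Séguin-Charbonneau and Shepherd [26], improving on [5], proved that congestion 2 makes the planar gap constant. In general graphs, Chuzhoy [9] obtained a polylogarithmic gap with constant congestion, and Chuzhoy and Li [11] lowered the congestion to 2.

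These algorithms first see the demands and then decide which to keep. They do not tell us in advance which demand sets the network can carry. For fractional routing there is such a description: Räcke [22] showed that every graph behaves like one capacitated tree, up to a polylogarithmic factor. Integral routing is well understood in trees [6,13], so we would like the same statement for paths.

A *tree emulator* for $G$ of *quality* $\beta$ and *congestion* $\gamma$ is a tree $T$ with $V\subseteq V(T)$ and positive integer capacities $c$ such that:

- **(T1)** for each edge $f$ of $T$, the cut of $G$ induced by $f$ has at most $\beta c(f)$ edges;
- **(T2)** every multiset of demands on $V$ that is routable in $T$ is routable in $G$ with congestion $\gamma$.

Condition (T1) says exactly that every feasible multiflow in $G$ fits in $T$ with congestion $\beta$. Our main result is the following.

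**Theorem 1.1** *Every connected undirected graph with $m\ge2$ unit-capacity edges has a tree emulator of quality $O(\log^{O(1)}m)$ and congestion 3. A randomized algorithm finds one with high probability in time polynomial in $m$.*

*The routing can also be done online. Suppose that demands arrive and depart on a schedule that does not depend on the router's random choices, and that the demands present at any time are routable in $T$. Then a randomized polytime router can give each arriving demand a path that it keeps until it departs. The congestion never exceeds 3, and each demand receives its path with high probability.*

Although congestion 2 suffices for MEDP, it does not suffice here.

**Theorem 1.2** *For every integer $\beta\ge1$ there is a planar graph of maximum degree 3, with $O(\beta^{19})$ edges, that has no tree emulator of quality $\beta$ and congestion 2.*

We list some immediate consequences of Theorem 1.1, writing $\beta$ for its quality, rounded up.

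1. If every capacity $u(e)$ is at least 3, there is an emulator of quality $5\beta$ and congestion 1. Apply the theorem to the capacities $\lfloor u(e)/3\rfloor$.
2. For any $k$ terminals, a tree on at most $2k$ nodes serves as an integral flow sparsifier with congestion 3. Take the subtree of $T$ spanning the terminals and suppress its non-terminals of degree 2, keeping the smaller capacity.
3. If a feasible multiflow sends $d_i$ units between the $i$th pair, then all pairs can simultaneously be given $\lfloor d_i/\beta\rfloor$ paths with congestion 3.
4. A fractionally routable demand set splits into $4\beta$ sets that are each routable with congestion 3. This follows from Theorem 7.1 below.

We know of no earlier tree emulator of polylogarithmic quality and constant congestion, even for planar graphs. Rounding Räcke's routing gives polylogarithmic congestion, and scaling does not help because capacities cannot go below 1. Naves, Shepherd and Xia [21] obtained constant quality and congestion 1 for outerplanar graphs.

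In general graphs there are three close precedents. Chuzhoy [9] showed that a single well-linked set can be divided into groups of polylogarithmic size so that any demands using each group at most once are routable with constant congestion. She also gave integral sparsifiers of congestion 31. These need not be trees, but their quality is polylogarithmic in the total degree of the terminals, whereas ours depends on $m$ (see also [7]). Finally, Chalermsook, Chuzhoy, Ene and Li [4] proved consequence 3 with a larger constant congestion. An emulator must provide such structures at all scales and in all parts of the graph at once, including parts nested behind small cuts.

OVERVIEW OF THE APPROACH

The congestion 3 algorithm in [26] spends one copy of the graph on a rooted clustering, which brings terminals to a routing structure, and two copies on that structure. We divide our budget in the same way. In [26] the third copy is then saved by sacrificing demands. Theorem 1.2 shows that an emulator has no such option.

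Graphs of polylogarithmic edge-connectivity have emulators of congestion 1 (Sect. 4). For this we combine Räcke's hierarchy with the random splitting of Rao and Zhou [23]. To reach that case we contract well-linked clusters with small boundary, as in Andrews [1] and Chuzhoy [9] (Sect. 3). Inside two copies of the graph we then build a highly connected *backbone* that approximates the cuts of the contracted graph (Sect. 5). The clusters are attached to the backbone by a confluent flow, and we recurse inside each cluster (Sect. 6).

The main difficulty is that the recursion has logarithmic depth. A backbone passes through clusters that need their edges for backbones of their own, and the direct approach has logarithmic congestion. We therefore build many edge-disjoint candidate backbones that touch one another. Each candidate crosses any cluster along a number of paths that does not depend on the number of candidates. The paths of all ancestors can then be moved off one candidate completely, by the lemma in Sect. 2. Theorem 1.2 is proved in Sect. 7.

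## 2 Rerouting through a crossbar

A *crossbar* of order $M$ is a family of $M$ edge-disjoint connected subgraphs, any two of which share a node. The next lemma is a relative of the irrelevant vertex argument for clique minors [25]. We need the additional property that, outside the crossbar, no path takes over edges from another. The proof uses proposals, as in the stable matching argument of [12].

**Lemma 2.1** *Let $P_1,\dots,P_h$ be edge-disjoint paths, and let $C_1,\dots,C_M$ be a crossbar in the same graph, with $M\ge20h^3$. In polynomial time we can find edge-disjoint paths $P_1',\dots,P_h'$ such that $P_i'$ has the same ends as $P_i$, $P_i'\subseteq P_i\cup\bigcup_jC_j$, and some $C_j$ has no edge on any $P_i'$.*

**Proof** Put $r=2h(2h+1)$. Traverse each $P_i$ from each of its ends, and *mark* the first $r$ members of the crossbar whose edges are encountered, or all of them if there are fewer. Call $P_i$ *long* if it shares edges with at least $r$ members.

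For each end of a long path choose $2h+1$ of the members marked from that end. By the choice of $r$, all chosen members can be taken distinct. Give each chosen member $C$ its own unmarked partner $C^*$. Since $M>2hr+r$, some unmarked member is not a partner. Let $R_C$ be a path in $C$ that starts at a node of $C^*$ and whose last edge is the first edge of $C$ encountered from the end that chose $C$. We call the paths $R_C$ *probes*. They are edge-disjoint.

Initially all edges of the $P_i$ are *live*, and each probe has a pointer at its start. While some probe is neither held nor exhausted, do the following.

1. Advance its pointer to its next live edge. If there is none, the probe is *exhausted*.
2. Otherwise the path $P_i$ containing that edge *holds* the probe there. If $P_i$ now holds two or three probes, it keeps the two outermost. The edges of $P_i$ strictly between these two cease to be live, and the middle probe, if any, is released.

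Pointers only advance and the live set only shrinks. Hence the process ends, no probe has a live edge behind its pointer, and an exhausted probe has no live edge at all.

At most $2h$ probes are held at the end. Each end of a long path therefore has an exhausted probe, whose last edge lies on that path and is not live. The live segment at this end stops before that edge, so it shares edges only with marked members. A path that is not long also shares edges only with marked members. Thus no unmarked member contains a live edge.

If $P_i$ holds at most one probe, it is entirely live and we put $P_i'=P_i$. Suppose it holds $R_C$ and $R_{\tilde C}$. Take the union of its live edges, the two probes up to their pointers, and $C^*\cup\tilde C^*$. This is connected, and we choose $P_i'$ inside it. The edge sets used for different $i$ are disjoint, and they avoid every unmarked member that is not a partner. □

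## 3 Basic definitions and preprocessing

Let $L=\lceil\log_2(2m)\rceil$. *With high probability* means with probability at least $1-m^{-c_0}$, for a constant $c_0$ as large as we wish. The letter $C$ in a numerical expression denotes a sufficiently large constant. The graph $2G$ has two copies of each edge of $G$.

A *port* of a graph is a pair $(v,e)$ with $e$ incident to $v$. For a node set $Y$, $\mathrm{vol}(Y)$ is the number of ports at nodes of $Y$. Those with $e\in\delta(Y)$ are its *boundary ports*. We call $Y$ *$\alpha$-linked* if, whenever $Y$ is split into two parts that each contain at least $y$ of its boundary ports, at least $\alpha y$ edges join the parts. It is a *$\phi$-expander* if the same holds with $\phi$ in place of $\alpha$ and with all ports counted. In a connected graph, an $\alpha$-linked set induces a connected subgraph.

We use the following standard facts, all of them algorithmic.

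**Fact 3.1** [10,15] *There are $\alpha,\phi=\Omega(L^{-2})$, both at most 1, such that in any graph with at most $m$ edges:*

*(a) a set with $y$ boundary ports can be partitioned into $\alpha$-linked sets, each with at most $y$ boundary ports, with at most $y/4$ edges between the parts;*

*(b) a set $Y$ can be partitioned into $\phi$-expanders with at most $\mathrm{vol}(Y)/8$ edges between the parts.*

**Fact 3.2** (Grouping, see [5,9]) *If at least $g$ tokens lie on the nodes of a connected graph, they can be partitioned into groups of between $g$ and $3g$ tokens that are spanned by edge-disjoint trees.*

**Fact 3.3** (Cut counting [16]) *If a graph on $m^{O(1)}$ nodes is $\lambda_0$-edge-connected and $\theta\lambda_0\ge CL$, then the sum of $e^{-\theta|\delta(A)|}$ over its cuts is at most $m^{-c_0}$.*

For each $s$ we fix a multigraph $\mathcal E_s$ on $s$ nodes, of maximum degree $O(1)$, in which $|\delta(A)|\ge\min(|A|,s-|A|)$ for every $A$.

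Consider a lazy reversible Markov chain with conductance $\Omega(\phi')$ and stationary probabilities $\pi(y)\ge m^{-O(1)}$. By Cheeger's inequality, after $\tau'=O(L/\phi'^2)$ steps it is at $y$ with probability at least $\pi(y)/2$, from any start. A *tied walk* from $x$ to $y$ is a $\tau'$-step walk from $x$ conditioned to end at $y$ (compare [3]). If $y$ is drawn from $\pi$ independently of $x$, then any event is at most twice as likely for the tied walk as for the *free*, unconditioned walk from $x$.

### 3.1 Clusters and hubs

Let $D$ be an integer, to be fixed in Sect. 5.

**Lemma 3.4** *Let $W\subseteq V$ with $|W|\ge2$ and $G[W]$ connected. In polynomial time we can partition $W$ into connected* clusters *of at most $|W|/2$ nodes, so that each cluster with more than one node is $\alpha$-linked in $G[W]$ and has fewer than $D$ boundary ports there. Moreover, let $Q$ be obtained from $G[W]$ by contracting the clusters and deleting loops. Then either $\mathrm{vol}(V(Q))<2D$, or we also find a nonempty family of disjoint node sets of $Q$, called* hubs*, with the following properties.*

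1. *Each hub is a $\phi$-expander in $Q$ of volume at least $D$. Each node of degree at least $D$ is a hub by itself.*
2. *If $R$ is the set of nodes in no hub, then $|\delta_Q(Y)|\ge\mathrm{vol}(Y)/4$ for all $Y\subseteq R$.*
3. *A cut of $Q$ that splits no hub, and has hubs on both sides, has more than $D/2$ edges.*

We call $W$ *small* in the first case and *large* in the second. A node of $Q$ of degree at least $D$ is a *giant*. It is necessarily a single node of $G$.

**Proof** Start with singleton clusters. A cut of $Q$ with $y<D$ edges is *reducible* if both sides have volume at least $2y$. Given such a cut, take a side containing at most $|W|/2$ nodes of $G$. It spans at least $y/2$ edges of $Q$. Undo its contractions and partition it by Fact 3.1(a). The new clusters are of the required kind, and $Q$ has fewer edges than before. So this can happen at most $m$ times. It remains to find either hubs or a reducible cut when $Q$ has volume at least $2D$.

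Make each giant a hub. Property 2 can be tested by a maximum flow computation. If $Y$ violates it, apply Fact 3.1(b) to $Y$. The parts have at most $\mathrm{vol}(Y)/2$ boundary ports in total, so some part $X$ has $|\delta(X)|\le\mathrm{vol}(X)/2$. If $\mathrm{vol}(X)<D$, then $\delta(X)$ is reducible. Otherwise make $X$ a hub and repeat. Since $Y=V(Q)$ would violate Property 2, we end with at least one hub. Finally, Property 3 can be tested by minimum cut computations, and any cut violating it is reducible. □

### 3.2 Links

Next we replace the nodes outside the hubs by short paths.

**Lemma 3.5** *There is an integer $\kappa=O(L)$, independent of $D$, with the following property. For large $W$ we can find, with high probability, a family of $O(m)$ paths in $Q$, called* links*, each joining two different hubs and having its interior in $R$. Each link has at most $\kappa$ edges and each edge is on at most $\kappa$ links. For every set $\mathcal A$ of hubs there is $U\subseteq V(Q)$, containing the hubs in $\mathcal A$ and disjoint from the other hubs, such that $|\delta_Q(U)|$ is at most the number of links leaving $\mathcal A$.*

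**Proof** For each port $(v,e)$, run an independent lazy random walk from $v$ until it reaches a hub. The walk is trivial if $v$ is in a hub. By Property 2 and Cheeger's inequality for the killed walk, the transition matrix restricted to $R$ has spectral radius $1-\Omega(1)$. So with high probability all walks stop within $O(L)$ steps. We start $\deg(v)$ walks at each $v$, so in any one step the expected number crossing a given edge is at most 1. By a Chernoff bound, each edge is on $O(L)$ walks.

For each edge $e$, concatenate the walks of its two ports through $e$. For each $v\in R$, place $\mathcal E_{\deg(v)}$ on the ports at $v$, and concatenate the two walks corresponding to each of its edges. Discard the results with both ends in one hub, and shorten the others to paths. These are the links.

Given $\mathcal A$, colour a port red if its walk ends in a hub of $\mathcal A$, and blue otherwise. Let $U$ consist of the nodes at which at least half the ports are red. An edge of $\delta(U)$ either has ports of different colours, or has a port in the minority at its node. In the first case it gives a link leaving $\mathcal A$. For the second, the number of minority ports at $v$ is at most the number of red–blue edges of $\mathcal E_{\deg(v)}$, and each of these also gives a link leaving $\mathcal A$. □

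## 4 Highly connected graphs

**Proposition 4.1** *There are integers $\beta_0$ and $\lambda\ge CL$, both $L^{O(1)}$, such that every $\lambda$-edge-connected graph $H$ with $O(m)$ edges has a tree emulator $T_H$ of quality $\beta_0$ and congestion 1 whose leaves are the nodes of $H$. It can be found with high probability in polynomial time, and it admits an online router as in Theorem 1.1, with congestion 1.*

If $H$ has one node, we let $T_H$ be that node.

**Proof** We use Räcke's hierarchy [22] in the polytime form of [2]. It is a laminar family of depth $h=O(L)$ whose root is $V(H)$ and whose leaves are the singletons. Call a port $(v,e)$ *exposed* in a non-leaf set $S$ if $v\in S$ and $e$ leaves the child of $S$ containing $v$. The hierarchy routes a product multiflow among these ports inside $H[S]$ with polylogarithmic congestion. We need only the resulting cut bound. For some $a=L^{-O(1)}$ with $a\le1$,

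$$\text{every cut of $H[S]$ with $x$ edges has a side with at most $x/a$ exposed ports.}\tag{1}$$

That side has at most $x+x/a$ boundary edges in $H$. Hence $H[S]$ is $(a\lambda/2)$-edge-connected.

*Wires.* Let $r=O(L^3)$, $q=1/(hr)$ and $q_1=aq/16$. Give each edge of $H$ a uniformly random colour out of $hr$, and reserve $r$ colours for each level of the hierarchy. Select each port independently with probability $q_1$, and put two *tokens* on each selected port. The tokens of $S$ are those on its exposed ports. The *boundary tokens* of $S$ are those on its boundary ports. They are tokens of the parent of $S$, and also of $S$ unless $S$ is a leaf.

Suppose $\lambda\ge CL/q_1$. By (1), Chernoff bounds and Fact 3.3, the following hold with high probability.

- Each cut of each $H[S]$ with $x$ edges has at least $qx/2$ edges of every colour, and has a side with at most $qx/2$ tokens of $S$.
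- Each non-root set $S$ has at least $q_1|\delta(S)|$ boundary tokens.

By the first item and the max-flow min-cut theorem, the halves of any bisection of the tokens of $S$ can be matched by edge-disjoint paths in $H[S]$ of any one colour.

The cut-matching game [17] proposes $O(L^2)$ bisections adaptively. Whatever matchings are returned, their union has edge expansion at least $1/2$ with constant probability. We play it $O(L)$ times on the tokens of $S$, using a new reserved colour in each round. With high probability we obtain an $r$-regular graph $X_S$ of edge expansion at least $1/2$ on these tokens. Its edges, which we call *wires*, are paths in $H$. Sets on the same level are disjoint, so all wires are edge-disjoint. Let $\tau_0=L^{O(1)}$ be a length that suffices for tied walks in the graphs $X_S$.

*Routes.* Let $T_H$ be the tree of the hierarchy, with capacity $\lfloor2|\delta(S)|/\beta_0\rfloor$ on the edge above $S$. If $\lambda\ge\beta_0$, these capacities are positive and (T1) holds.

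For a demand $i$ we define a random *route*. For each set on its tree path, except the highest, choose a uniformly random boundary token. Consecutive tokens belong to a common $X_S$. Join them by two tied walks in $X_S$ to a common uniformly random token. The route has at most $\ell=4h\tau_0$ wires and connects the ends of the demand. Let $\mu_i(w)$ be the probability that it contains the wire $w$.

Consider demands that are routable in $T_H$. A token of $S$ can be chosen as a boundary token of $S$ or of one child. So the expected number of walks in $X_S$ starting at it is at most $4/(q_1\beta_0)$. Since $X_S$ is regular,

$$\sum_i\mu_i(w)\le\frac{8\tau_0}{q_1\beta_0}\le\frac1{8N\ell}\quad\text{for every wire }w,\tag{2}$$

where $N=CL$ and $\beta_0$ is chosen to make the last inequality true. This choice does not involve $\lambda$, so we can now fix $\lambda$.

*The router.* When a demand arrives, draw $N$ independent routes and take the first that contains no busy wire. If there is none, the demand fails. Given the past, demand $j$ takes wire $w$ with probability at most $N\mu_j(w)$.

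Fix a demand $i$. For each earlier demand $j$ that is still present when $i$ arrives, let $Y_j$ be the sum of $\mu_i(w)$ over the wires taken by $j$. A random route for $i$ is blocked with probability at most $\sum_jY_j$. By (2), $Y_j\le1/(8N)$. The conditional expectation of $Y_j$ is at most $N\sum_w\mu_i(w)\mu_j(w)$, and by (2) these bounds sum to at most $1/8$. Using $e^x\le1+2x$ on $[0,1]$, we get $\mathbb E\exp(8N\sum_jY_j)\le e^{2N}$. Hence $\sum_jY_j>1/2$ has probability at most $e^{-2N}$, and $i$ fails with probability at most $e^{-2N}+2^{-N}$.

A multiset that is routable in $T_H$ has $m^{O(1)}$ demands. Presenting them one at a time proves (T2). □

## 5 Backbones

We fix the remaining parameters in the following order. Let $\tau=O(L/\phi^2)$ be a length that suffices for tied walks at conductance $\phi/2$, with $\tau\ge\kappa$. Put

$$k=1024\kappa\lambda,\qquad z=Ck^3\tau^2,\qquad b=12z^2,\qquad M=20(Lb)^3,$$

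$$K=CM^4\tau^2,\qquad g=\lceil CK^{42}/\alpha^8\rceil,\qquad D=K^2g.$$

All are $L^{O(1)}$. It is essential that $b$ is chosen before $M$.

Fix a large set $W$, with its graph $Q$, hubs and links. A *backbone* for $W$ consists of the following.

- A $\lambda$-edge-connected graph $H$ with $O(m)$ edges. Its nodes are called *switches*, and each is assigned to a hub.
- For each switch $\sigma$, an *entry node* $x_\sigma\in W$ lying in a cluster of its hub.
- Edge-disjoint connected subgraphs of $2G[W]$: one subgraph $B_e$ for each edge $e$ of $H$, and one subgraph $B_\sigma\ni x_\sigma$ for each switch.

We require four properties.

- **(P1)** For each switch $\sigma$, the subgraphs $B_\sigma$ and $B_e$, $e\in\delta_H(\sigma)$, pairwise share a node. If the hub of $\sigma$ is a giant, they all contain it.
- **(P2)** In each hub $X$, the clusters that contain entry nodes have total volume at least $\mathrm{vol}(X)/D$.
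- **(P3)** For each $A\subseteq V(H)$ there is $U\subseteq V(Q)$, splitting no hub, with $|\delta_Q(U)|\le D|\delta_H(A)|$. Apart from at most $|\delta_H(A)|$ *exceptional* switches, all in hubs whose switches are split by $A$, a switch is in $A$ if and only if its hub is in $U$.
- **(P4)** For each cluster $S$, the edges used inside $2G[S]$ form at most $b$ edge-disjoint paths. Replacing these by any edge-disjoint paths in $2G[S]$ with the same ends again gives a backbone.

**Proposition 5.1** *With high probability we can find, in polynomial time, a crossbar of order $M$ in $2G[W]$ each of whose members contains a backbone for $W$.*

### 5.1 Crossing a cluster

A node of $Q$ is *light* if its degree is at most $Kg$, and *heavy* otherwise. The ports at a light node form one *group*. At a heavy node $S$ we regard each port as a token at the end of its edge in $S$, and we form groups of between $g$ and $3g$ ports by applying Fact 3.2 to $G[S]$. Every group has at most $D/K$ ports.

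The first step below is the dichotomy of Reed and Wood [24]. The last is a version, with weaker bounds, of the rooted clique lemma of [25].

**Lemma 5.2** *Let $S$ be a heavy node and $Z$ a multiset of its ports, with at most two elements from each group. Then $2G[S]$ has a crossbar indexed by $Z$ in which each member contains the end in $S$ of its port. It can be found in randomized polynomial time.*

**Proof** This is trivial if $S$ is a single node. Otherwise $S$ has fewer than $D$ ports, so $\zeta:=|Z|\le r:=2K^2$. Let $J$ be $G[S]$ with a pendant edge added for each port, and let $t=\lceil4r^3/\alpha\rceil$.

*Step 1: $2J$ has a crossbar $C_1,\dots,C_t$ in which each member contains a copy of a pendant edge.* Let $y=\lfloor g/(3t)\rfloor$ and $w=\lfloor\alpha y\rfloor$. By the choice of $g$, the ratio $w/t^6$ exceeds any desired constant. Fact 3.2 gives $t$ edge-disjoint trees in $J$ with at least $y$ pendant edges each. As $S$ is $\alpha$-linked, Menger's theorem gives, for each pair of trees, a family of $w$ edge-disjoint paths that begin with a pendant edge of one tree and end with a pendant edge of the other.

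Suppose that, for some two families, at least $w^2/t^4$ pairs of paths share an edge. Their bipartite intersection graph has average degree at least $w/t^4$, a large constant times $t^2$. It therefore has a $K_t$ minor, which can be found in polynomial time (see [19, Sect. 4]). Put the two families in different copies of $J$. The unions of the paths in the branch sets form the crossbar.

Otherwise choose one random path from each family. With probability at least $1/2$ the chosen paths are edge-disjoint. Put the trees in one copy of $J$ and the paths in the other, and add each path to one of the two trees that it joins.

*Step 2.* Let $\Lambda$ be the line graph of $2J$. The $C_i$ are disjoint, connected, pairwise adjacent node sets of $\Lambda$. Represent $Z$ by distinct copies of pendant edges. We claim that no set $Y$ of fewer than $\zeta$ nodes of $\Lambda$ separates $Z$ from a set $C_i$ that is disjoint from $Y$.

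Let $Y'$ be the set of edges of $J$ with both copies in $Y$. The sets $C_i$ disjoint from $Y$ lie in one component of $J-Y'$, and this component has at least $(t-r)/2\ge r/\alpha$ pendant edges. Now consider the trees spanning the groups, with their pendant edges and with every edge doubled. They are disjoint in $\Lambda$, so one of them contains fewer elements of $Y$ than of $Z$. It contains at most one element of $Y$, and an element of $Z\setminus Y$. Hence it lies in a component of $J-Y'$ with at least $g\ge r/\alpha$ pendant edges. Since $|Y'|<r$ and $S$ is $\alpha$-linked, the two components coincide. This proves the claim.

*Step 3.* Take $\zeta$ disjoint batches of $\zeta$ sets $C_i$ each. By Step 2 and Menger's theorem, there are $\zeta$ disjoint paths in $\Lambda$ from $Z$ to the union of any one batch. On each of these $\zeta^2$ paths, mark the first $\zeta$ sets $C_i$ encountered, or all of them if there are fewer. Choose $\zeta$ unmarked sets and contract each to a node.

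We show that there are $\zeta$ disjoint paths from $Z$ to the contracted nodes. If not, there is a separator of size less than $\zeta$, consisting of some contracted nodes and a set $Y$ of ordinary nodes. It omits some contracted set $C^*$. The set $Y$ misses one batch entirely, and misses one of the paths to that batch. Follow this path to the first set $C_i$ that is disjoint from $Y$. Fewer than $\zeta$ sets come before it, so these sets and $C_i$ are all marked. Continuing through $C_i$ to $C^*$ avoids the separator, a contradiction.

Each of the $\zeta$ paths, together with the set at its end, is one member of a crossbar in $2J$. Deleting the pendant edges and their leaves gives the required crossbar. □

Call two ports of $Q$ adjacent if they have the same node or the same edge. A *net* is a nonempty connected set of ports. A family of nets is *admissible* if at most two nets meet each light node, and $\sum_\nu|\nu\cap\Gamma|\le2$ for each group $\Gamma$ at a heavy node, where $\nu$ ranges over the nets.

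An admissible family can be *realized* by edge-disjoint connected subgraphs of $2G[W]$, as follows. A net receives a copy of each edge of $Q$ both of whose ports it contains. At each light node $S$ that it meets, it receives a copy of $G[S]$. At each heavy node it receives the members that Lemma 5.2 assigns to its ports. If two nets meet the same cluster, their subgraphs share a node in that cluster.

### 5.2 The random construction

We describe $M$ *copies* of a pattern and place them in $Q$ at random. Connections are made from three walks in series, in the manner of the minor embedding in [18].

*The pattern.* In each copy, a hub $X$ has $s_X=\lceil2\,\mathrm{vol}(X)/D\rceil$ switches. They are joined by *internal edges*, obtained from $\mathcal E_{s_X}$ by repeating each edge $k$ times. A switch has one *slot* for each incident internal edge, $k$ *external* slots and one *entry* slot. The at most $\kappa\,\mathrm{vol}(X)$ link ends in $X$ are spread evenly over the external slots of the copy, at most $\kappa D/k$ to a slot.

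We *join* every two slots of the same switch, and the two slots of each internal edge. In one hub we add $M$ further slots, called *poles*, which belong to no copy. We join every two poles, and we join pole $j$ to one slot of copy $j$ in that hub.

*The walk.* A step from a node $v$ of a hub $X$ *draws* a uniformly random port at $v$. If its edge lies inside $X$, then with probability $1/2$ the walk moves along it, *entering* through the port at the far end. Otherwise the walk stays at $v$. The walk *uses* the ports that it draws or enters through. Its stationary distribution is $\pi_X(v)=\deg(v)/\mathrm{vol}(X)$, and its conductance is at least $\phi/2$.

*Strands.* Each slot has a *centre*, and one *tip* for each slot joined to it. An external slot has one additional tip. All centres and tips are independent random nodes, distributed according to $\pi_X$ in the relevant hub. There are three kinds of *strands*.

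- An *arm* is a tied walk from the centre of a slot to one of its tips. There is one for each tip, and we fix an order on the arms of each slot.
- The *connector* of two joined slots is a tied walk between their two corresponding tips.
- In each copy, each link is *active* independently with probability $p=4\lambda/D$. If it is active, its *connector* first uses the ports of the link. It then continues by a tied walk from each end of the link to the additional tip of that end's slot. The connector of an inactive link is empty.

The arms of poles and the connectors at poles belong to no copy. Every strand uses $O(\tau)$ ports. It is determined by three independent variables: two centres or tips, and a private seed, which for a link also decides whether it is active. Two strands are *related* if they share a variable.

Finally, partition the ports at each node into *zones* of at most $2D/z$ ports, using at most $z$ zones unless the node is a giant. The *bad events*, each involving one or two strands, are as follows.

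- **(B1)** Two unrelated strands use the same group.
- **(B2)** Two unrelated strands of one copy use the same zone.
- **(B3)** A draw at a heavy node falls in a group that was used earlier by the same strand, or by a given earlier arm of the same slot.
- **(B4)** Two links assigned to the same slot are both active.

**Lemma 5.3** *With high probability we can find an outcome with no bad event in which, for every copy and every set $\mathcal A$ of hubs, at least a $p/2$ fraction of the links leaving $\mathcal A$ are active.*

**Proof** We use the Local Lemma in the following form [20], [14, Theorem 2.2]. Suppose that $\Pr[E]\le x_E\prod(1-x_{E'})$ for each bad event $E$, where the product is over the other bad events sharing a variable with $E$. Then resampling finds an outcome with no bad event after at most $\sum_Ex_E/(1-x_E)$ steps in expectation. Any further event $F$ holds in the output with probability at most $\Pr[F]\prod(1-x_{E'})^{-1}$, where the product is over the bad events sharing a variable with $F$.

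Let $Y$ be a set of ports at one node. We claim that the expected number of strands of one copy that use a port of $Y$ is

$$O(k^2\tau|Y|/D).\tag{3}$$

In a hub $X$ the copy has $O(k^2\mathrm{vol}(X)/D)$ strands other than link connectors. Each has a stationary start, so it uses $Y$ with probability at most $4\tau|Y|/\mathrm{vol}(X)$. The links themselves contribute at most $p\kappa|Y|$. At most $\kappa\deg(v)$ links end at any $v$, so by stationarity their tied walks contribute at most $4p\kappa\tau|Y|$. As $p\kappa=O(k/D)$, this proves (3). For all strands together, including those at poles, the bound is $O(M^3\tau|Y|/D)$.

Fix a strand and condition on its being nonempty. Unrelated strands are independent of it. So the events (B1) involving it have total probability $O(M^3\tau^2/K)$. If it belongs to a copy, the events (B2) involving it have total probability $O(k^2\tau^2/z)$.

For (B3), a free draw at a heavy node falls in a given group with probability at most $3/K$. Each such event concerns at most two tied walks, so it has probability $O(\tau^2/K)$. The strand is involved in $O(M)$ of them.

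Let $\varepsilon=1/256$, so that $p\kappa D/k=\varepsilon$. A slot of a copy has $O(k)$ arms, and a pole has $M$. By the choice of $z$ and $K$, the events (B1)–(B3) have total probability:

- at most $\varepsilon$ over all arms of one slot;
- at most $\varepsilon$ for the connector of two joined slots;
- at most $\varepsilon p$ for the connector of a link.

The events (B4) involving one link connector have total probability at most $2\varepsilon p$. Hence the bad events depending on any one variable have total probability at most $3\varepsilon$. For the additional tip of an external slot, the sum is at most $\varepsilon+(\kappa D/k)\,3\varepsilon p\le3\varepsilon$. For the seed of a link it is at most $3\varepsilon p$.

Put $x_E=2\Pr[E]$. Each bad event depends on at most six variables, and $36\varepsilon\le1/2$, so the Local Lemma applies.

Suppose $y$ links leave $\mathcal A$. In a given copy, the event that fewer than $py/2$ of them are active has probability at most $e^{-py/8}$, and it depends only on their seeds. Its probability in the output is at most $e^{-py/8}e^{12\varepsilon py}\le e^{-py/16}$. By Lemma 3.5 and Property 3, the links form a $(D/2)$-edge-connected graph on the hubs. Since $pD=4\lambda\ge CL$, Fact 3.3 completes the proof. □

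### 5.3 Proof of Proposition 5.1

Take an outcome from Lemma 5.3. We form one net from each nonempty connector. We also form one net, its *star*, from all the arms of each slot, taken in order. In both cases we keep the ports used, except that we omit a port through which a walk enters a node that this connector or star has already reached. The result is connected and meets every node visited.

These nets are admissible. Arms of different slots are unrelated, and by (B4) so are any two nonempty connectors. By (B1), each group is therefore met by at most one star and at most one connector. At a heavy node of a hub, every port of a net after its first is a draw, so by (B3) the net has at most one port in each group. At a node of $R$ there are no stars, and a connector has at most two ports. We realize the nets as in Sect. 5.1, and use the same names for the resulting subgraphs. A connector meets the stars of its two slots at their tips, so it shares a node with each.

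Fix a copy. Let $H$ consist of its switches, its internal edges, and one edge for each active link. For an edge $e$, let $B_e$ contain its connector and the stars of its two slots. Let $B_\sigma$ contain the star of the entry slot of $\sigma$, and let $x_\sigma$ be the end of the first port drawn by that star. For any two slots in use at the same switch, add their connector to the subgraph that contains one of the two stars. This gives (P1). Each port is in at most two nets, so the clusters of $X$ containing entry nodes have volume at least $s_X/2$. This gives (P2).

A cut of $H$ that splits the switches of a hub has at least $k$ edges. Any other cut has at least $(p/2)(D/2)=\lambda$ edges. There are $O(m/D)$ switches, each of degree $O(k)$, so $H$ has $O(m)$ edges.

For (P3), let $\mathcal A$ be the set of hubs with at least half their switches in $A$. Call a switch exceptional if it disagrees with its hub. By the expansion of the internal edges, there are at most $|\delta_H(A)|/k$ such switches. An active link leaving $\mathcal A$ is in $\delta_H(A)$ or ends at an exceptional switch, so there are at most $2|\delta_H(A)|$ of these links. Hence at most $4|\delta_H(A)|/p\le D|\delta_H(A)|$ links leave $\mathcal A$, and Lemma 3.5 supplies $U$.

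For (P4), let $S$ be a cluster with more than one node. By (B2), at most two nets of the copy meet each zone, so at most $2z$ meet $S$. Each has $O(k\tau)\le z$ ports. The *pins* of such a net are the ends in $S$ of its ports, together with one common node chosen for each other such net. Prune its subgraph in $2G[S]$ to a minimal tree spanning its at most $3z$ pins. Cut the tree at its pins and branch nodes into at most $6z$ paths. This gives at most $12z^2=b$ paths in all. Every connection used above depends only on the ends of these paths.

Finally, let $C_j$ be the union of the subgraphs of copy $j$, the star of pole $j$, the connector between them, and the connectors from pole $j$ to the later poles. Then $C_1,\dots,C_M$ is the required crossbar. □

## 6 The congestion 3 emulator

Apply Lemma 3.4 to $V$, and recursively to each cluster with more than one node. Cluster sizes halve, so a chain of sets $W$ treated in this way has length at most $L$. Write $Q_W$ for the contracted graph of $W$. Each edge of $G$ belongs to exactly one $Q_W$.

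### 6.1 Choosing the backbones

**Proposition 6.1** *We can choose a backbone for every large set $W$ so that all the backbones are edge-disjoint in $2G$.*

**Proof** Process the sets from the top down. We maintain that each backbone chosen so far is valid, and in particular that the paths which (P4) associates with a cluster $S$ stay inside $2G[S]$.

When we reach a large set $W$, the only edges of $2G[W]$ in use belong to proper ancestors of $W$. For each ancestor, they lie on the at most $b$ paths associated with its cluster $S\supseteq W$. Apply Lemma 2.1 to these at most $Lb$ paths and the crossbar of Proposition 5.1.

Each new path lies in the union of the corresponding old path and $2G[W]$. So it stays inside its own $2G[S]$ and avoids all other edges in use. By (P4) the earlier backbones remain valid. One member of the crossbar is now unused, and we choose the backbone that it contains. □

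### 6.2 Rooted clustering

Fix a large set $W$ and its backbone $H$, and let $Q=Q_W$. For each giant $v$, identify all its switches with the node $v$ itself, and delete loops. The resulting graph $\bar H$ is $\lambda$-edge-connected or is a single node.

A *root* is a giant, or any other cluster that contains an entry node. For each root that is not a giant we select one switch whose entry node it contains. Every root thus corresponds to its own node of $\bar H$.

As in [26], we obtain a rooted clustering from a confluent flow. We cannot discard terminals, so we use the congestion bound of Chen et al. [8] in place of their demand maximization. It states that a flow to $s$ sinks with maximum node load $y$ can be made confluent, in polynomial time, with maximum node load at most $(1+\ln s)y$.

Consider a spanning forest of $Q$ with exactly one root in each tree. Its *regions* are the trees whose root is not a giant, and the components obtained by deleting a giant from its tree. Let $\psi:V(Q)\to V(\bar H)$ send each cluster to the node corresponding to its root.

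**Lemma 6.2** *We can find such a forest in which every region has volume at most $\beta_1=O(D^2L/\phi)$. For every $A\subseteq V(\bar H)$ it satisfies*

$$|\delta_Q(\psi^{-1}(A))|\le3D\beta_1|\delta_{\bar H}(A)|.$$

**Proof** Let $Y\subseteq V(Q)$ contain no root. For each hub $X$, (P2) and expansion give at least $\phi\,\mathrm{vol}(Y\cap X)/D$ edges between $Y\cap X$ and $X\setminus Y$. Hence $\mathrm{vol}(Y\setminus R)\le(D/\phi)|\delta(Y)|$. By Property 2,

$$\mathrm{vol}(Y\cap R)\le4|\delta(Y\cap R)|\le4|\delta(Y)|+4\,\mathrm{vol}(Y\setminus R).$$

So $\mathrm{vol}(Y)\le(9D/\phi)|\delta(Y)|$. It follows that all non-roots $v$ can simultaneously send $\deg(v)$ units of flow to the roots, with load at most $9D/\phi$ on each edge.

Split each giant into one sink per incident edge. Every node now has degree less than $D$, and so has load $O(D^2/\phi)$. The support of the confluent flow from [8] is the required forest.

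Regard $A$ as a set of switches of $H$, put $y=|\delta_{\bar H}(A)|$, and take $U$ from (P3). No switch of a giant is exceptional. The sets $U$ and $\psi^{-1}(A)$ can therefore differ only in two kinds of regions. The first are those whose selected switch is exceptional. The second are those whose forest edges, including the edge to a giant if there is one, meet $\delta_Q(U)$. There are at most $y+Dy$ such regions. Thus $|\delta_Q(\psi^{-1}(A))|\le Dy+\beta_1(D+1)y\le3D\beta_1y$. □

### 6.3 Proof of Theorem 1.1

We define a tree $T(W)$ containing $W$, from the bottom up. If $W$ is a single node, so is $T(W)$. Otherwise start with the trees $T(S)$ of its clusters.

If $W$ is small, add the edges of a spanning tree of $Q_W$, each between its original ends in $G$ and with capacity 1.

If $W$ is large, add the edges of the forest from Lemma 6.2 in the same way. Add the tree $T_{\bar H}$ from Proposition 4.1, whose leaves include the giants. For each selected switch $\sigma$, add an *entry edge* $\sigma x_\sigma$ of capacity 1.

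In both cases the result is a tree. Let $T=T(V)$.

*Condition (T1).* Fix an edge $f$ of $T$. We count the edges of $G$ whose path in $T$ contains $f$. The path of an edge of $Q_W$ lies in $T(W)$, and $f$ belongs to $T(W)$ for at most $L$ sets $W$. For each of these there are three cases.

- If $W$ is small, then $Q_W$ has fewer than $D$ edges.
- If $W$ is large and $f$ lies in its tree $T_{\bar H}$, then by Lemma 6.2 and Proposition 4.1 at most $3D\beta_1\beta_0c(f)$ edges of $Q_W$ use $f$.
- Otherwise the nodes of $W$ on one side of $f$ in $T(W)$ all lie in one region, so at most $\beta_1$ edges of $Q_W$ use $f$.

The quality is therefore at most $3LD\beta_1\beta_0=L^{O(1)}$.

*Condition (T2).* Take demands that are routable in $T$. The tree path of a demand consists of edges of $G$, entry edges, and leaf-to-leaf paths in trees $T_{\bar H}$. In each $T_{\bar H}$ these leaf-to-leaf paths respect the capacities. Proposition 4.1 replaces them by edge-disjoint paths in $\bar H$.

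Next replace each edge $e$ of $\bar H$ by $B_e$, and each entry edge $\sigma x_\sigma$ by $B_\sigma$. By (P1), each demand obtains a connected subgraph containing its two ends, and we choose its path there.

Each $B_e$ and each $B_\sigma$ serves at most one demand. By Proposition 6.1 they put a total load of at most 2 on any edge of $G$. The edges of $G$ that appear in $T$ have capacity 1, and so add at most 1. The congestion is at most 3.

For the online statement, run the router of Proposition 4.1 independently in each $\bar H$. A demand passes through $O(m)$ of these graphs, so a union bound shows that it is routed with high probability. The construction has polynomially many steps, and each succeeds in polynomial time with high probability. □

## 7 Congestion 2 is not enough

The idea is to subdivide the grid example of [13]. Short demands on the subdivided edges can occupy one unit of capacity almost everywhere, which leaves too few places for long paths to cross. We need one result on trees.

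**Theorem 7.1** [6] *Suppose that demands in a tree with integer capacities load each edge by at most $j$ times its capacity, where $j$ is an integer. Then they can be partitioned into $4j$ routable sets.*

**Proof of Theorem 1.2** Let $h=30\beta^2$ and $r=16\beta h$. Take the $r\times r$ grid, with rows numbered from the top and columns from the left. Attach a leaf $s_i$ to the left end of row $i$ and a leaf $t_i$ to the bottom of column $i$. Split each node of degree 4 into two adjacent nodes of degree 3, preserving the embedding. The result has $w=O(\beta^6)$ edges.

Replace every edge by a path of $N=5\beta w^2$ edges, called a *thread*. This gives a graph $G$ with $O(\beta^{19})$ edges. The $r$ demands $s_it_i$ are routable in $G$ with congestion 2, along row $i$ and then column $i$. Any two of them interleave on the outer face.

Suppose $(T,c)$ is an emulator of quality $\beta$ and congestion 2. These demands load each edge $f$ of $T$ by at most $2\beta c(f)\le4\beta\lceil c(f)/2\rceil$. By Theorem 7.1, some $h$ of them together load each $f$ by at most $\lceil c(f)/2\rceil$. We call these the *long* demands.

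Consider a cut of $G$ with at most $\beta$ edges. We count the thread of a splitting edge as part of both its row and its column. The cut meets at most $\beta$ rows and at most $\beta$ columns. All other rows and columns lie on one side, and we call the opposite side *minor*. The minor side contains at most $2\beta^2$ of the nodes arising from the grid. A thread that meets it either contains an edge of the cut or ends at such a node. Hence it meets at most $7\beta^2$ threads.

By (T1), the edges of capacity 1 on the tree path of a long demand induce nested cuts of this kind. Since $r>2\beta$, any two of these cuts leave a common row uncut. So along the path the minor sides first contain $s_i$ and increase, and then contain $t_i$ and decrease. All of them are therefore contained in the union of at most two. Call a thread *spoiled* if it meets such a minor side for some long demand. There are at most $14h\beta^2$ spoiled threads.

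Call an edge of $T$ *narrow* if its capacity is less than $2w$. Two edges of $G$ *conflict* if their tree paths share a narrow edge. Contract the other edges of $T$ and choose a root. If two paths in a rooted tree share an edge, then one contains one of the at most two highest edges of the other. By (T1), each narrow edge is on at most $2\beta w$ of our paths. So there are at most $4\beta w^2N$ conflicting pairs.

Choose a uniformly random edge from each unspoiled thread. The expected number of conflicts among the chosen edges is at most $4\beta w^2/N<1$. Fix a choice with no conflict, and call the pairs of ends of the chosen edges the *short* demands.

The long and short demands together are routable in $T$. There are at most $h+w\le2w$ of them, so only narrow edges matter. A narrow edge $f$ carries at most one short demand. If $c(f)\ge2$, its load is at most $\lceil c(f)/2\rceil+1\le c(f)$. If $c(f)=1$ and a long demand uses $f$, then every edge of $G$ in its cut lies on a spoiled thread, so no short demand uses $f$.

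By (T2), all these demands can be routed in $G$ with congestion 2. Any two long paths share a node, by planarity. Their ends are distinct leaves and the maximum degree is 3, so they share an edge, and hence a whole thread. That thread is saturated, so different pairs share different threads. A saturated thread must be spoiled, because each unspoiled thread has an end of a short demand in its interior. Hence $\binom h2\le14h\beta^2$, which contradicts $h=30\beta^2$. □

## 8 Conclusions

Congestion 3 is exactly what is needed for a single tree to describe integral routing in every undirected graph up to a polylogarithmic factor. The exponent that our proof gives is very large, and we have made no attempt to reduce it. It would be interesting to know whether constant congestion allows quality $O(\log m)$, even in planar graphs, where the methods of [5,26] avoid all logarithmic losses for MEDP.

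Our bounds depend on the total capacity $m$. We have not shown that they can be made to depend only on the number of nodes, or on the number of terminals when the demands are confined to a terminal set.
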